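# Many views break the thresholds of multi-view planted matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $K$ of shuffled Gaussian views of $n$ objects, Wang and Hu showed that the shared information $J$ decides which views can be matched on almost all rows, with threshold $\log n$. They conjectured that a rate $L$, built from swaps and rare subpopulations, decides exact recovery. We determine how far these criteria extend as $K$ grows. We construct Gaussian laws whose almost-exact threshold is displaced by order $\sqrt{\log K\log n}$, in either direction, and prove that for $K\le n$ no Gaussian law has a displacement of larger order. Shared information therefore governs all Gaussian laws if and only if $K=n^{o(1)}$. Exact recovery breaks much earlier. The condition $L>\log n$ suffices for every law with a density if $K\log K=o(\log n)$, a range that contains the conjecture, and a counterexample shows that this range cannot be enlarged. For Gaussian laws the condition fails with $\beta\log n$ views, for every $\beta>0$. Slightly more views produce an infinite hierarchy of obstructions, with thresholds $L\sim\frac{m}{m-1}\log n$ for $m=2,3,\dots$

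## 1 Introduction

A particle filmed over many frames, or a person recorded in many databases, appears once in each of a long sequence of lists. The lists, or *views*, come in unrelated orders, and one wants to reassemble the objects from the correlations between their features. The number $K$ of views can be large. We ask how large it can be before the known criteria for matching $n$ objects stop being correct.

Two Gaussian views can be matched on almost all rows when their mutual information exceeds $\log n$, and on all rows when it exceeds $2\log n$ (Dai et al., 2019, 2023). For fixed $K$, Wang and Hu (2026a), cited below as [WH], showed that the first threshold belongs to the *shared information* $J$. Two given views $a,b$ are matchable when some set of views containing them has shared information above $\log n$; the largest such value is written $J^*_{ab}$. For exact recovery they found two obstructions, swaps of two objects and rare subpopulations, and combined them into a rate $L$. They conjectured that $L>\log n$ suffices for Gaussian coordinate laws and asked the same for general laws.

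Their Remark 4 lets $K$ grow. It extends almost exact recovery to $K\log K=o(\log n)$ for general Gaussian laws, and both recovery theorems to $\log K=o(\log n)$ under weak correlations. Its one counterexample concerns exact recovery and uses polynomially many views.

**Results.** There are two groups of results, summarized in Table 1.

*Almost exact recovery* (Section 3).

1. **The threshold can move in either direction.** There are Gaussian laws with $J-\log n$ of order $\sqrt{\log K\log n}+\log K$ in which two views cannot be matched on any positive fraction of rows. In others, two views are matchable although $\log n-J^*_{ab}$ is of order $\sqrt{\log K\log n}$ (Theorem 1).
2. **These examples are optimal up to a constant.** Matching bounds hold for every Gaussian law and all $n$ and $K$ (Theorem 2).

*Exact recovery* (Section 4).

3. **Logarithmically many Gaussian views create new obstructions.** For each $m\ge2$ there is a family whose threshold is set by rearrangements of exactly $m$ objects. Recovery can fail with $L\ge(2-\epsilon)\log n$ (Theorem 4).
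4. **For general laws the range is $K\log K=o(\log n)$.** Beyond it, rare subpopulations that are harmless separately can be confused with one another. Within it, $L>\log n$ suffices (Theorem 5).

| implication | laws | proved in [WH] for | holds if | can fail if |
|---|---|---|---|---|
| $J>\log n\Rightarrow$ almost exact | Gaussian | $K\log K=o(\log n)$ | $K=n^{o(1)}$ | $K\sim n^\beta$ |
| $J^*_{ab}<\log n\Rightarrow$ vanishing overlap | Gaussian | fixed $K$ | $K=n^{o(1)}$ | $K\sim n^\beta$ |
| $L>\log n\Rightarrow$ exact | Gaussian | special cases | $K\log K=o(\log n)$ | $K\sim\beta\log n$ |
| $L>\log n\Rightarrow$ exact | any density | special cases | $K\log K=o(\log n)$ | $K\log K\sim\beta\log n$ |

*Table 1. Here $\beta>0$ is arbitrary, and inequalities have fixed margins.*

**Techniques.** Each example offers many ways for an unlikely event to occur, while $J$ and $L$ examine one partition of the views at a time. The matching bounds need three further arguments. The first compares the Gaussian subspaces spanned by sets of views with an additive family of operators, which controls all partitions at once. The second removes one object at a time in an entropy calculation, and gives a pairwise converse with polynomial dependence on $K$. The third compares the truth with a posterior sample. If they differ on a large connected set, one of the two contains a small configuration that is very unlikely to exist.

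**Proofs.** The main text gives statements and ideas. Complete proofs, none of them computer-assisted, are in the appendices.

**Related work.** *Several databases.* Wee et al. (2026) and Even et al. (2025) study a common signal in independent noise, the latter with a growing number of views and up to constants. Wang and Hu (2026b) treat unknown covariances, and Villani and Yang (2026) treat independent hyperedges, both for fixed $K$. Dai et al. (2023) study the number of two-view errors above $\log n$; our first example accumulates these errors. The swap exponent is due to Cullina et al. (2018). Theorem 4 combines the near-linear constraint of [WH, Remark 7] with the mechanism of random number partitioning (Borgs et al., 2001).

*Shared information and counting.* The quantity $J$ and its rate vectors come from secret-key agreement (Csiszár and Narayan, 2004; Chan et al., 2015). Passing to a minimal dense subset is a standard way to find expanders (Komlós and Szemerédi, 1996). Our entropy calculation is in the spirit of Radhakrishnan (1997), and Appendix D uses the hyperforest condition of Lovász (1970). The marking of subpopulations is taken from [WH].

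## 2 Model and notation

The tuples $X_i=(X_i^1,\dots,X_i^K)$, $i\in[n]$, are independent with a known law that has a density $p$ with respect to a product of $\sigma$-finite measures. The law and $K$ may depend on $n$. Gaussian laws are centered and nonsingular, with views of any dimensions. Each view lists its $n$ rows in an independent uniform order.

An *alignment* groups the rows into $n$ tuples with one row per view, and $\Pi$ is the true alignment. Let $\mathcal E$ count the true tuples missing from an estimate. Recovery is *exact* if $\mathbb P(\mathcal E=0)\to1$ and *almost exact* if $\mathbb E\mathcal E=o(n)$. The *overlap* of an estimate of the correspondence $\sigma_{ab}$ between views $a,b$ is the fraction of rows on which it is right.

For $B\subseteq[K]$ put $\ell_B=\log(p_B/\prod_{a\in B}p_a)$ and $D(B)=\mathbb E\ell_B$. For a partition $\mathcal P$ of $B$ put $D_{\mathcal P}=D(B)-\sum_{C\in\mathcal P}D(C)$. Then
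$$J_B=\min_{|\mathcal P|\ge2}\frac{D_{\mathcal P}}{|\mathcal P|-1},\qquad J=J_{[K]},\qquad J^*_{ab}=\max_{B\supseteq\{a,b\}}J_B .$$

For a partition $\mathcal P$ of $[K]$ into $q\ge2$ blocks, the rate $R_{\mathcal P}$ of [WH, Definition 8] is the largest number such that, for all $g_B\ge0$,
$$\int p^{1-1/q}\prod_{B\in\mathcal P}g_B(x^B)^{1/q}\ \le\ e^{-(1-1/q)R_{\mathcal P}}\prod_{B\in\mathcal P}\Big(\int g_B\Big)^{1/q}.\tag{1}$$
For a cut $S|S^c$, let $Z_S$ be the operator with kernel $\sqrt{p(x^S,x^{S^c})}$. Put
$$\chi_S=-\log\operatorname{tr}[(Z_S^*Z_S)^2],\qquad \chi_*=\min_S\chi_S,\qquad L=\min\Big\{\frac{\chi_*}2,\ \min_{|\mathcal P|\ge3}R_{\mathcal P}\Big\}.$$

[WH] show that $R_{S|S^c}\ge\chi_S/2$, so $R_{\mathcal P}\ge L$ for every partition. They also show that $R_{\mathcal P}\le D_{\mathcal P}/(q-1)$, so $L\le J$, and that $\chi_S=I(X^S;X^{S^c})$ for Gaussian laws.

By Hölder's inequality, discarding features cannot increase $R_{\mathcal P}$. If the features consist of independent parts, then $\chi_S$ is additive and $R_{\mathcal P}$ is at least additive: apply (1) to one part at a time. In particular $L(p^{\otimes d})\ge dL(p)$.

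The *difference graph* of two alignments has their tuples as its two vertex classes and one edge for each row. It is a $K$-regular bipartite multigraph. We write $\Pi'$ for a sample from the posterior. Exchanging $\Pi$ and $\Pi'$ preserves their joint law with the data.

## 3 Almost exact recovery

**Theorem 1 (Displaced thresholds).** *Let $K=K_n\to\infty$ and $c=1/25$.*

*(a) There are Gaussian laws with*
$$J=\log n+c\big(\sqrt{\log K\log n}+\log K\big)$$
*for which every estimator of $\sigma_{1K}$ has expected overlap tending to zero.*

*(b) Let $K_0=\min\{K,n\}$. There are Gaussian laws with*
$$J^*_{12}=\log n-c\sqrt{\log K_0\log n}$$
*for which some estimator of $\sigma_{12}$ has expected overlap tending to one.*

*In both families the covariance tends to the identity in operator norm.*

**Theorem 2 (No larger displacement).** *There is an absolute constant $C_0$ with the following property. Let $n,K\ge2$ and $0<\delta\le1/2$, and put*
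$$t=\log(K/\delta),\qquad \Delta=C_0\big(\sqrt{t\log n}+t\big).$$
*For every Gaussian law:*

*(a) If $J\ge\log n+\Delta$, a posterior sample has $\mathbb E\mathcal E\le\delta n$.*

*(b) If $J^*_{ab}\le\log n-\Delta$, every estimator of $\sigma_{ab}$ that reads all views has expected overlap at most $\delta$.*

**Corollary 3.** *Each of the following statements holds for all sequences of Gaussian laws with $K_n$ views if and only if $\log K_n=o(\log n)$.*

*(i) If $\liminf J/\log n>1$, almost exact recovery is possible.*

*(ii) If $\limsup J^*_{ab}/\log n<1$, every estimator of $\sigma_{ab}$ has vanishing overlap.*

For sufficiency take $\delta=1/\log n$ in Theorem 2. For necessity apply Theorem 1 along a subsequence on which $\log K/\log n$ is bounded away from zero. Even for fixed $K$, Theorem 2 adds to [WH]: it confines the transition to a window of width $O(\sqrt{\log n})$, and it makes the overlap polynomially small when $J^*_{ab}\le(1-\epsilon)\log n$.

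**Proof idea: the examples.** In (a) the views form a chain. Each link is above its own threshold but loses a small fraction of rows, and these losses accumulate. In (b) two views have many common helpers. A single helper rarely certifies a true pair, but for almost every object some helper does.

**Proof idea: the matching bounds.** To match the views, we repeatedly merge a minimal set of $k$ views whose total correlation exceeds $(k-1)\log n$ by a margin that includes a multiple of $k\log k$. Minimality gives each partition of this set a surplus that pays for the number of partitions. For the converse, we compare the posterior law of one row's partners with a rule that ignores all other matches. The gaps between the two telescope when objects are removed one by one.

## 4 Exact recovery

Fix an integer $m\ge2$ and $s>0$. Let $K$ be even, and let $u\in\{\pm K^{-1/2}\}^K$ have zero sum. Consider the scalar views
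$$X^a=Z+\nu\xi^a,\qquad Z\sim N(0,1),\qquad \xi\sim N\big(0,\ I-(1-\tau^2)uu^\top\big),\tag{2}$$
where $Z$ and $\xi$ are independent, $\nu=n^{-s}$, and $\tau^{m-1}=K/(m!)^{K-1}$.

**Theorem 4 (A hierarchy of obstructions).** *Let $K\to\infty$ with $K=n^{o(1)}$. If $m\ge3$, assume also that $K/\log n\to\infty$. The law (2) satisfies*
$$\min_{\mathcal P}R_{\mathcal P}=s\log n+O_m(1),\qquad \chi_*\ge s\log n+K\log2-O(\log K).$$
*Exact recovery is possible if $s>m/(m-1)$. If $s<m/(m-1)$, every estimator succeeds with probability tending to zero.*

Take $m=2$, $K\sim\beta\log n$ and $\max\{1,2-\beta\log2\}<s<2$. Then $L$ exceeds $\log n$ by a fixed factor, and recovery fails.

If $K/\log n\to\infty$, then $L\sim s\log n$, so the threshold is $L\sim\frac m{m-1}\log n$. The mutual information across every cut is then of larger order than $\log n$. The loss cannot exceed a constant factor for Gaussian laws with $K\le n$, by $L\le J$ and Theorem 2(a) with $\delta=n^{-2}$.

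For general laws a different obstruction appears sooner, and nothing appears before it.

**Theorem 5 (The range of the criterion $L>\log n$).**

*(a) For every $\beta>0$ there are laws on finite alphabets with $K\log K\sim\beta\log n$ and $L\ge(1+\min\{\beta,1\}/5)\log n$ for large $n$, under which every estimator recovers $\Pi$ with probability tending to zero.*

*(b) Let $K\log K=o(\log n)$ and fix $\epsilon>0$. For every sequence of laws with $L\ge(1+\epsilon)\log n$, maximum likelihood achieves exact recovery.*

For fixed $K$ and product laws, part (b) is the sufficiency asserted in Conjecture 11 of [WH] and asked for at the end of their Section 7.

**Proof idea: lower bounds.** In (2), the center $Z$ identifies an object unless other centers are nearby. The linear constraint separates up to $m-1$ objects with nearby centers, but it cannot exclude all $(m!)^{K-1}$ rearrangements of $m$ objects.

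In Theorem 5(a), each object ties its views together in randomly chosen pairs. Any one pairing has probability $e^{-\Theta(K\log K)}$, and $R_{\mathcal P}$ is credited with this rarity. But objects with different pairings still have pairs in common, and these can be exchanged.

**Proof idea: upper bound.** The swap condition excludes small components of the difference graph of $\Pi$ and $\Pi'$. Give each tuple in a large component a level $a$, meaning that about $e^a$ objects resemble it. By (1), a false tuple of level $a$ that joins $q$ independent pieces costs slightly more than $(q-1)a$. We find a small connected set whose levels are at least those of its neighbors. We count it once with $\Pi$ as the truth and once with $\Pi'$. The levels cancel in the sum of the two exponents, so one of the two expected counts is tiny.

## 5 Discussion

**Thresholds.** The constants in Theorems 1 and 2 do not match. For Gaussian exact recovery, Theorems 4 and 5(b) locate the breakdown only up to a factor $\log\log n$ in $K$. We do not know whether $L>\log n$ suffices for all Gaussian laws with $K=o(\log n)$. Nor do we know whether the factor two in Theorem 4 is the worst loss for $K=n^{o(1)}$.

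**Computation.** The general upper bounds use posterior sampling and maximum likelihood. They make no claim about running time.

## Appendix A. Proof of Theorem 1

A *link of information $I$* gives two views $d$ independent pairs of standard normal coordinates with correlation $\rho$, where $-\frac d2\log(1-\rho^2)=I$. Its *score* is the log-likelihood ratio against independence.

On rows of different objects, the score exceeds $y$ with probability at most $e^{-y}$. On rows of one object it equals $I+\frac\rho2\sum_{i\le d}(G_i^2-G_i'^2)$, with independent standard normals, and its law tends to $N(I,2I)$ as $d\to\infty$. For each $n$, take $d$ so large that $\rho\le1/n$ and the two distribution functions differ by at most $1/K$.

Different links use independent coordinates. Hence $D_{\mathcal P}$ is the total information of the links cut by $\mathcal P$, and the covariance is within $1/n$ of the identity.

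### A.1 The chain

Join consecutive views by links of information $I=\log n+c(\sqrt{\log K\log n}+\log K)$. Then $J=I$. Let $\varepsilon$ be the least probability of error for a given row in the two-view problem of one link.

*Errors accumulate.* The pairs formed by $\sigma_{a,a+1}$ and the data of link $a$ are independent. Let $M_a(i,j)$ be the posterior probability that $\sigma_{a,a+1}(i)=j$. The matrices $M_a$ are i.i.d. and doubly stochastic, and the posterior matrix of $\sigma_{1K}$ is $M=M_1\cdots M_{K-1}$. Symmetry under row relabeling gives
$$\mathbb E M_aM_a^\top=\theta\,\mathrm{Id}+(1-\theta)\mathbf 1\mathbf 1^\top/n,\qquad 0\le\theta\le\mathbb E\sum_jM_a(1,j)^2\le1-\varepsilon .$$
By induction $\mathbb E MM^\top$ has the same form, with $\theta^{K-1}$ in place of $\theta$. Every estimator therefore has expected overlap at most
$$\mathbb E\max_jM(1,j)\le(\theta^{K-1}+1/n)^{1/2}.$$
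It remains to show that $K\varepsilon\to\infty$.

*The case $K\ge n^2$.* Here $I\le0.58\log K$. Reveal all but two objects. The least error probability is then the probability that their swap is more likely than the truth. By [WH, Appendix D.2] this is at least $\frac38e^{-I-\sqrt{8I}}\ge K^{-0.58-o(1)}$.

*The case $K<n^2$.* Mark the objects whose true score is at most $\log n-\frac14\log K$. This cutoff is at most $\frac12\sqrt{\log K\log n}$ below the mean, which is at most $\sqrt{(\log K)/8}$ standard deviations. So the marking probability is $\eta\ge K^{-1/16-o(1)}$. With probability tending to one, the number of marked objects is $N\sim\eta n\to\infty$.

Reveal the unmarked objects. The marked ones are i.i.d., with density at most $w=nK^{-1/4}/\eta$ relative to a product law. Fix $r=\lceil N/2\rceil$ marked rows of the first view and reveal all other matches. Under the product law the $r$ rows are all matched correctly with probability at most $1/r!$, so the true probability is at most $w^r/r!$.

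There are at most $4^r$ such sets of rows, and $w/r\le K^{-1/8+o(1)}$. Thus half of the marked rows are wrong with probability tending to one. This gives $\varepsilon\ge(\frac12-o(1))\eta$. ∎

### A.2 The helpers

Put $g=c\sqrt{\log K_0\log n}$. Join views 1 and 2 by a link of information $\log n-g$. Join every other view to both of them by links of information $(\log n-g)/2$. Every $B\supseteq\{1,2\}$ has $D(B)=(|B|-1)(\log n-g)$, so $J^*_{12}=\log n-g$.

Use $h=\lceil K_0^c\rceil$ of the helpers. Accept a pair of rows from views 1 and 2 if both of the following hold:

- their direct score exceeds $\log n-2g$;
- some row of one of the $h$ helpers has score above $\frac12\log n+2g$ with each of them.

A true pair meets the first condition with probability tending to one, because $g/\sqrt{\log n}\to\infty$. For the second, each of two independent scores must exceed its mean by $5g/2$. The variance is $\log n-g\ge(1-c)\log n$, so a given helper succeeds with probability at least $K_0^{-7c^2-o(1)}$. The helpers are independent and $c>7c^2$, so one of them succeeds with probability tending to one.

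For a false pair, the helper row belongs either to a third object or to one of the two objects in the pair. By independence of the links, the expected number of false partners accepted for a given row is at most
$$n\cdot\frac{e^{2g}}n\cdot h\Big(n\cdot\frac{e^{-4g}}n+\frac{2e^{-2g}}{\sqrt n}\Big)=h\big(e^{-2g}+2n^{-1/2}\big).$$
This tends to zero since $g\ge c\log K_0$. Match each row to any accepted partner. ∎

## Appendix B. Proof of Theorem 2

Put $\kappa=\frac12\min\{1,\sqrt{t/\log n}\}$. Both $\kappa\log n$ and $t/\kappa$ are at most $2(\sqrt{t\log n}+t)$.

### B.1 Fluctuations of the information densities

**Lemma 6.** *Let the law be Gaussian, and suppose that $s(B):=j|B|-D(B)\ge0$ for every nonempty $B$. There are random variables $\zeta_B$, with $\zeta_B=0$ if $s(B)=0$, such that for all $y>0$,*
$$\ell_B-D(B)=\sum_{a\in B}\zeta_{\{a\}}-\zeta_B,\qquad \mathbb P\big(|\zeta_B|>\kappa s(B)+2y/\kappa\big)\le2e^{-y}.$$

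*Proof.* Write $X=Ag$ with $A$ invertible and $g$ standard normal. Let $A_B$ consist of the rows of $A$ belonging to views in $B$, and let $Q_B$ be the orthogonal projection onto their span. With $H(B)$ the differential entropy of $X^B$,
$$-\log p_B(X^B)-H(B)=\tfrac12(g^\top Q_Bg-\operatorname{tr}Q_B).\tag{3}$$

Order the views in any way, and put
$$E_a=Q_{\{b\le a\}}-Q_{\{b<a\}},\qquad r_a=H(\{b\le a\})-H(\{b<a\}).$$
Write $E_B$ and $r_B$ for the sums over $a\in B$. Then $E_B$ is a projection of the same rank as $Q_B$. In an orthonormal basis adapted to the $E_a$, the matrix $A$ is block lower triangular, and $A_{aa}A_{aa}^\top$ is the covariance of $X^a$ given the earlier views. The principal angles $\vartheta_i$ between the ranges of $Q_B$ and $E_B$ therefore satisfy
$$\prod_i\cos^2\vartheta_i=\frac{\det(A_BE_BA_B^\top)}{\det(A_BA_B^\top)}=\frac{\prod_{a\in B}(\det A_{aa})^2}{\det(A_BA_B^\top)}=e^{-2(H(B)-r_B)}.$$
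Since $\sin^2\vartheta\le-\log\cos^2\vartheta$,
$$\|Q_B-E_B\|_F^2=2\sum_i\sin^2\vartheta_i\le4(H(B)-r_B).\tag{4}$$

We now use a theorem of Edmonds (1970). If $H$ is submodular and $H(\varnothing)=0$, then every vector $z$ with $\sum_{a\in B}z_a\le H(B)$ for all $B$ is dominated coordinatewise by a convex combination of the vectors $r$ arising from orderings. By hypothesis this applies to $z_a=H(\{a\})-j$.

Let $\bar E_a$ be the same convex combination of the $E_a$, and put $N_B=Q_B-\sum_{a\in B}\bar E_a$. By (4) and convexity,
$$\operatorname{tr}N_B=0,\qquad \|N_B\|_{\rm op}\le1,\qquad \|N_B\|_F^2\le4s(B).$$
Set $\zeta_B=\frac12g^\top N_Bg$. The identity in the lemma follows from (3), because the $\bar E_a$ cancel. A symmetric matrix $N$ of trace zero satisfies
$$\mathbb P\big(g^\top Ng>2\|N\|_F\sqrt y+2\|N\|_{\rm op}\,y\big)\le e^{-y}$$
(Boucheron et al., 2013, Example 2.12, in a basis where $N$ has zero diagonal). Apply this to $\pm N_B$ and use $2\sqrt{sy}+y\le\kappa s+2y/\kappa$. ∎

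### B.2 Achievability

*A tree of merges.* Put
$$\alpha=(1+2\kappa)\log n+\frac{36t}\kappa,\qquad \phi(k)=(k-1)\alpha+\frac{24}\kappa\,k\log k .$$
If $C_0$ is large, then $\phi(k)\le(k-1)J$ for $k\le K$.

Choose an inclusion-minimal set $B$ of at least two views with $D(B)\ge\phi(|B|)$. Concatenate it into one view and repeat, computing $D$ for the current views. The set of all current views always qualifies, by the definition of $J$. This builds a tree with at most $K-1$ internal nodes.

*One node.* Regard the $k$ children of a node as its set $B$ of views. By minimality, every nonempty $C\subsetneq B$ has $D(C)\le\phi(|C|)$. Hence a partition $\mathcal P$ of $B$ into $q\ge2$ blocks has
$$D_{\mathcal P}\ge(q-1)\alpha+\frac{24}\kappa\mathcal H,\qquad \mathcal H=\sum_{C\in\mathcal P}|C|\log\frac k{|C|}.\tag{5}$$
Since $\phi(k)/k$ increases, Lemma 6 applies to $B$ with $j=D(B)/k$. Here $s(B)=0$ and $\sum_{C\in\mathcal P}s(C)=D_{\mathcal P}$. The log-likelihood ratio against the product of the block marginals is
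$$\ell_{\mathcal P}:=\ell_B-\sum_{C\in\mathcal P}\ell_C=D_{\mathcal P}+\sum_{C\in\mathcal P}\zeta_C .$$

Let $y_C=\log\binom k{|C|}+3t$, so that $\sum_{C\ne\varnothing}e^{-y_C}\le\delta/(8K)$. A block with $|C|\le k/2$ has $\binom k{|C|}\le(k/|C|)^{3|C|}$. At most one block is larger, and its binomial coefficient is at most the multinomial coefficient of $\mathcal P$, hence at most $e^{\mathcal H}$. Therefore
$$y_{\mathcal P}:=\sum_{C\in\mathcal P}y_C\le4\mathcal H+6(q-1)t.\tag{6}$$

Say that a tuple *passes* at this node if $\ell_{\mathcal P}\ge(q-1)\log n+y_{\mathcal P}$ for every $\mathcal P$. By Lemma 6, with probability at least $1-\delta/(4K)$ a true tuple satisfies
$$\ell_{\mathcal P}\ge(1-\kappa)D_{\mathcal P}-2y_{\mathcal P}/\kappa\qquad\text{for all }\mathcal P.$$
By (5) and (6) it then passes.

Given an alignment, a *false candidate* takes the rows of each child from one tuple of the alignment, but not all children from the same tuple. For $\Pi$, at most $n^q$ false candidates group the children according to $\mathcal P$. Each has the product law of the blocks, and so passes with probability at most $n^{1-q}e^{-y_{\mathcal P}}$. The expected number of passing false candidates is thus at most
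$$n\sum_{q\ge2}\Big(\frac\delta{8K}\Big)^q\le\frac{\delta n}{8K}.$$
By exchangeability the same bound holds for $\Pi'$.

*Adding the errors.* Suppose that $\Pi'$ splits a true tuple, and take a lowest node at which it does so. The rows of this tuple at that node form a false candidate of $\Pi'$. So they are either a true tuple that fails or a false candidate that passes. Distinct true tuples give distinct candidates. Summing over the nodes gives $\mathbb E\mathcal E\le\delta n$. ∎

### B.3 Converse

**Lemma 7.** *Let a tuple law have density $F$ relative to a product probability measure. Suppose that its marginal densities satisfy $F_B\le\gamma w^{|B|-1}$ for all nonempty $B$, where $\gamma,w\ge1$. With $N$ objects, every estimator of $\sigma_{12}$ is right on at most*
$$2NK\log\gamma+6K^{3/2}\sqrt{wN}$$
*rows in expectation.*

*Proof.* With $m$ objects, let $u_m$ be the largest probability of finding the partner in view 2 of the first row of view 1, and let $f$ attain it. Revealing one object shows that $u_m$ is nonincreasing.

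Let $Z_m$ be the average, over all alignments, of the product of $F$ over their tuples. It is the likelihood ratio of the data $Y$ against independent views, so $\Phi_m=\mathbb E\log Z_m\ge0$. Put $\Phi_0=0$.

Let $v$ range over tuples of rows that contain the first row of view 1, and let $T$ be the true one. Then
$$\mathbb P(T=v\mid Y)=\frac{F(v)\,Z_{m-1}(Y\setminus v)}{m^{K-1}Z_m(Y)} .$$
As $Y\setminus T$ is an instance with $m-1$ objects,
$$H(T\mid Y)=(K-1)\log m-\mathbb E\log F(T)+\Phi_m-\Phi_{m-1}.$$
Bound this entropy by the cross-entropy of the law proportional to $F(v)(1+\mathbf 1\{v_2=f(Y)\})$. With $S_i=m^{1-K}\sum_{v:v_2=i}F(v)$, Jensen's inequality gives
$$u_m\log2+\Phi_m-\Phi_{m-1}\le\log\Big(\mathbb E\sum_iS_i+\Big(\mathbb E\sum_iS_i^2\Big)^{1/2}\Big).\tag{7}$$

Condition on the true alignment. If the rows of $v$ come from $q$ objects, their joint density is at most $\gamma^Kw^{K-q}$, and so is $\mathbb EF(v)$. Choose the rows one at a time. A new object can be chosen in at most $m$ ways. An object already used can be chosen in at most $K$ ways and contributes a factor $w$. Hence
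$$\mathbb E\sum_iS_i\le\gamma^K(1+Kw/m)^K.$$

Next let $v,v'$ agree exactly on the views in $A\supseteq\{1,2\}$, and let their rows come from $q\le2K-2$ objects. These rows have joint density at most $\gamma^qw^{2K-|A|-q}$. For independent rows the mean of $F(v)F(v')$ is $\int F_A^2\le\gamma w^{|A|-1}$. So
$$\mathbb EF(v)F(v')\le\gamma^{2K}w^{2K-1-q}.$$
There are $2K-3$ indices to choose, and $2K-2-q$ of them repeat an object. Therefore
$$\mathbb E\sum_iS_i^2\le\gamma^{2K}\,\frac wm\,(1+2Kw/m)^{2K}.$$

Since $\log(1+x)\le\sqrt x$, the right side of (7) is at most $K\log\gamma+2K^{3/2}\sqrt{w/m}$. Sum over $m\le N$, and use $\Phi_N\ge0$ and $u_m\ge u_N$. ∎

*Proof of Theorem 2(b).* Put $j=\log n-\Delta$, which is nonnegative by hypothesis. Among all partitions of $[K]$, including the trivial one, minimize $D_{\mathcal P}-j|\mathcal P|$. Take a minimizer with the most blocks.

This partition separates $a$ from $b$. Otherwise their block would have shared information at most $j$, and could be split without raising the objective. Reveal the correspondences inside the blocks, and treat each block as one view. Merging blocks cannot lower the objective, so now $D(B)\le(|B|-1)j$ for every nonempty $B$.

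Apply Lemma 6 with $y=5t|B|$ for each $B$. Outside an event of probability at most $\eta=4Ke^{-5t}$, we have $|\zeta_B|\le|B|(\kappa j+10t/\kappa)$ for all $B$. Consequently
$$\ell_B\le(|B|-1)\log w\quad\text{for all }B,\qquad\text{where }\log w=j+4\kappa\log n+40t/\kappa.\tag{8}$$
If $C_0$ is large, then $w\le ne^{-7t}$.

Reveal the objects that violate (8). The others are i.i.d. from a law that satisfies Lemma 7 with $\gamma=1/(1-\eta)$, relative to the product of the original marginals. The expected overlap is therefore at most
$$\eta+4K\eta+6K^{3/2}e^{-7t/2}\le\delta.\qquad∎$$

## Appendix C. Proof of Theorem 4

*The cuts.* The covariance $\Sigma$ of (2) has determinant $(K+\nu^2)\nu^{2K-2}\tau^2$. For a nonempty proper set $S$, the covariance of $\xi^S$ is at most the identity and has determinant at least $1-|S|/K$. The matrix determinant lemma gives
$$\det\Sigma_{SS}\ge\nu^{2|S|-2}|S|(1-|S|/K)\ge\tfrac12\nu^{2|S|-2}.$$
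Thus $\chi_*\ge\log\frac1{\nu\tau}-\frac12\log(8K)$. The stated bound follows from $\log(1/\tau)\ge(K-1)\log2-\log K$.

*The Rényi rates.* For the partition into singletons,
$$R_{\mathcal P}\le D([K])/(K-1)=s\log n+O_m(1).$$
For a lower bound, take any partition into $q$ blocks, keep one view from each block, and put $\alpha=1-1/q$. Given one retained view $X^a$, the others have variances at most $2\nu^2$. A Gaussian density $\varphi$ on $\mathbb R^{q-1}$ with covariance $\Gamma$ has
$$\int\varphi^\alpha=\alpha^{-(q-1)/2}\det(2\pi\Gamma)^{1/(2q)}.$$
Use Hadamard's inequality and $p_a\le(2\pi)^{-1/2}$. For each $x^a$, the integral of the $\alpha$th power of the retained density over the other variables is then at most $\sqrt e\,(2\nu^2)^{\alpha/2}$. For densities $g_a$ we have $\prod_a g_a^{1/q}\le q^{-1}\sum_a g_a$, so the same number bounds the left side of (1). Hence $R_{\mathcal P}\ge s\log n-2$.

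*Failure.* Let $s<m/(m-1)$ and $\eta=\min\{\nu/K,1/n\}$. The number of $m$-sets of objects whose centers lie within $\eta$ of each other has mean of order $n^m\eta^{m-1}\to\infty$. Pairs of such sets that share $i\ge1$ objects contribute
$$O(n^{2m-i}\eta^{2m-i-1})=O(n^m\eta^{m-1})$$
to the variance. So such a set exists with probability tending to one.

Condition on the centers, choose one such set, and reveal all other objects. Replacing its $m$ centers by a single one of them changes the law by at most $m/\sqrt K$ in total variation, because $\xi$ has unit variance in the direction $\mathbf 1/\sqrt K$.

The $m\times K$ noise array has variance $\tau^2$ on the $m$-dimensional space $\mathbb R^m\otimes u$, and unit variance on its orthogonal complement. Compare it with the Gaussian array that has variance $\tau^2$ only in the direction $\mathbf 1_m\otimes u$. The density ratio is at most $\tau^{-(m-1)}$. The second law is invariant under permutations within each view, so under it every estimator succeeds with probability at most $(m!)^{-(K-1)}$. The true conditional success probability is therefore at most $1/K+m/\sqrt K$.

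*Success.* Let $s>m/(m-1)$. Output any alignment all of whose tuples satisfy
$$|\langle u,x\rangle|\le\nu\tau\log n,\qquad \max_{a,b}|x^a-x^b|\le2\nu\log n.$$
With probability tending to one, all $|\xi_i^a|\le\log n$ and the truth qualifies. Consider a component of the difference graph between the truth and another qualifying alignment.

If it has at least $m$ objects, then some $m$ centers lie within $4m\nu\log n$ of each other. This has probability $O(n^m(\nu\log n)^{m-1})\to0$.

Suppose it has $k$ objects, with $2\le k<m$. Let $M_{ii'}$ be the fraction of views that new tuple $i'$ takes from object $i$. Given the centers, the $k$ values $\langle u,x\rangle/\nu$ of the new tuples are Gaussian, with covariance
$$I-(1-\tau^2)M^\top M\succeq I-M^\top M.$$
As in the proof of [WH, Remark 7], the right side is the Laplacian of a connected graph with positive weights at least $K^{-2}$. By the matrix-tree theorem, its principal minors of order $k-1$ are at least $K^{-2(k-1)}$. So the component qualifies with probability at most $(K\tau\log n)^{k-1}$.

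The union over at most $n^k(k!)^{K-1}$ components has probability at most
$$n^{k+o(1)}\exp\Big\{-(K-1)(k-1)\Big[\frac{\log m!}{m-1}-\frac{\log k!}{k-1}\Big]\Big\}.$$
The bracket is positive. This case arises only for $m\ge3$, when $K/\log n\to\infty$, so the bound tends to zero. ∎

## Appendix D. Proof of Theorem 5

### D.1 The counterexample

Choose $K=2h$ with $K\log K\sim\beta\log n$, and put $N=\lfloor n^{h-1}e^{-5h}\rfloor$. Each object has two independent parts.

- *Labels.* It draws a uniform perfect matching $\mathcal M$ of $[K]$. The two views of each pair in $\mathcal M$ see a common label, uniform in $[T]$, independently across pairs.
- *Parity.* The views see symbols in $\mathbb Z_N$, uniform subject to having sum zero.

The integer $T$ will be taken sufficiently large for each $n$.

*The rates.* Across any cut, the parity kernel has $N$ equal nonzero singular values, so $\chi_*\ge\log N$. The parity density relative to the uniform law is $N$ on its support, and its proper marginals are uniform. For densities $g_B$, Hölder's inequality bounds the left side of (1) by $N^{-1/q}$. So the parity part contributes at least
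$$\frac{\log N}{q-1}=\frac{h-1}{q-1}\,(\log n-O(1))$$
to $R_{\mathcal P}$.

For the labels, let $\pi_{\mathcal P}$ be the probability that $\mathcal M$ refines $\mathcal P$. Conditionally on a matching that has a pair split by $\mathcal P$, projecting onto that pair bounds the left side of (1) by
$$\sum_{y\in[T]}T^{-(1-1/q)}(g(y)g'(y))^{1/q}\le T^{-1/q},$$
where $g,g'$ are probability vectors. By subadditivity of $x\mapsto x^{1-1/q}$, the unconditional integral is at most $\pi_{\mathcal P}^{1-1/q}+K^KT^{-1/q}$. For large $T$ the labels thus contribute at least $\min\{\log(1/\pi_{\mathcal P})-1,\ 2\log n\}$.

There are three cases.

- If $q\le3h/4$, parity alone gives $R_{\mathcal P}\ge\frac43\log n-O(1)$.
- If $\pi_{\mathcal P}=0$, the labels give $R_{\mathcal P}\ge2\log n$.
- Otherwise all blocks are even and $3h/4<q\le h$. More than $h/2$ blocks are then pairs, and $\mathcal M$ must contain them all. So $\pi_{\mathcal P}\le h^{-h/2}$.

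Together these give
$$L\ge\min\{\tfrac43\log n,\ \log n+\tfrac h2\log h\}-O(1).$$
This proves the stated bound, since $\frac h2\log h\sim\frac\beta4\log n$.

*Failure.* Reveal the $hn$ pairs of rows that were given a common label. Let $n_e$ be the number that join the pair of views $e$. Let $A$ be the number of sequences of $n$ perfect matchings with these counts. The number of alignments that keep every revealed pair together is
$$W=\frac{A\prod_en_e!}{n!}.$$

There are at most $(n+1)^{K^2}$ count vectors, and there are $(2h-1)!!\ge(h/\mathrm e)^h$ perfect matchings. So with probability tending to one, $A\ge\mathrm e^{-n}(h/\mathrm e)^{hn}$. The average of the $n_e$ is $n/(K-1)$, so convexity gives $\prod_en_e!\ge(n/(2\mathrm eh))^{hn}$. Thus
$$W\ge(n^{h-1}\mathrm e^{-4h})^n.$$

If all parity symbols were independent and uniform, these $W$ alignments would be equally likely given the observations. The true joint law has density at most $N^n$ relative to that one. Hence every estimator succeeds with probability at most $o(1)+\mathrm e^{-hn}$. ∎

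### D.2 Sufficiency

Assume $\epsilon\le1$, and put
$$\lambda=\log n,\qquad \theta=\epsilon\lambda/8,\qquad k=\lceil96/\epsilon\rceil,\qquad s_0=K^2k^2 .$$
The hypothesis on $K$ gives $(2Ks_0)^K=n^{o(1)}$. We show that $\Pi'=\Pi$ with probability tending to one; maximum likelihood does at least as well. Call a component of their difference graph *large* if it has more than $s_0$ objects.

*Small components.* Fix a connected rearrangement of $m\ge2$ objects, with likelihood ratio $\Lambda$ against the truth. Given the data, $\Pi'$ contains it with probability at most $\min\{1,\Lambda\}\le\sqrt\Lambda$. By [WH, Proposition 12(a) and Appendix E.2],
$$\mathbb E\sqrt\Lambda\le e^{-m\chi_*/2};$$
the proof is an iterated Cauchy–Schwarz inequality, valid for any product base measure. So a component with between $2$ and $s_0$ objects occurs with probability at most $\sum_{m\ge2}(s_0^Kn^{-\epsilon})^m=o(1)$.

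*Levels.* Let $\mu$ be the expected number of objects in large components. We suppose that $\mu\ge1/n$ and derive a contradiction for large $n$.

The mean measure of the features of these objects has a density $\mu f$, with $\int f=1$ and $\mu f\le np$. By exchangeability, the tuples of $\Pi'$ in large components have the same mean measure. On $\{f>0\}$ define the *level*
$$a(x)=\log\frac{np(x)}{f(x)}\ \ge\ -\lambda .$$

*Clusters.* A cluster is a set of objects together with a record of how it was built, and it has a weight $w$. We define clusters by induction on their size $s\le s_0$. Each object $i$ with $f(X_i)>0$ is a cluster of weight $a(X_i)$.

Suppose that clusters of size less than $s$ are defined. For nonempty $B\subseteq[K]$ put
$$\omega_B^s=\mathbb E\sum_{S:\,|S|<s}e^{-w(S)}\sum_y\delta_y ,$$
where $y$ runs over the features of the $|S|^{|B|}$ choices of one row of $S$ in each view of $B$. Let $g_B^s$ be the density of this measure, normalized to have integral one.

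To form a cluster of size $s$, choose:

- a partition $\mathcal P$ of $[K]$ into $q\ge2$ blocks;
- disjoint clusters $S_B$, $B\in\mathcal P$, of total size $s$;
- a tuple of rows that takes its views in $B$ from $S_B$, for each $B$.

We require that the features $x$ of this tuple satisfy $f(x)>0$ and
$$\prod_{B\in\mathcal P}g^s_B(x^B)\le f(x)\,e^{-(q-1)(a(x)+4\theta)}.\tag{9}$$
The new cluster is $\bigcup_BS_B$, with weight $\sum_Bw(S_B)-(q-1)(a(x)+2\theta)$.

We claim that
$$\mathbb E\sum_{S:\,|S|\le s_0}e^{-w(S)}\le2.\tag{10}$$
Size one contributes $\int f=1$. If the sizes below $s$ contribute at most $2$, then $\omega_B^s$ has mass at most $2s_0^{|B|}$. Disjoint sets of objects are independent, so by (9) size $s$ contributes at most
$$\sum_{\mathcal P}(2s_0)^Ke^{-2\theta(q-1)}\int f\ \le\ (2Ks_0)^Kn^{-\epsilon/4}\ \le\ \frac1{s_0}.$$
This proves (10). The same rules, with the same functions $g_B^s$, define clusters among the tuples of $\Pi'$. These also satisfy (10).

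*Regular tuples.* Call $x$ *regular* if $f(x)>0$, $a(x)\le2\lambda$, and (9) holds for all $\mathcal P$ and all $2\le s\le s_0$. The set $\{a>2\lambda\}$ has $f$-measure at most $1/n$. Where (9) fails,
$$f<(n^{1+\epsilon/2}p)^{1-1/q}\prod_B(g_B^s)^{1/q}.$$
By (1) and $R_{\mathcal P}\ge(1+\epsilon)\lambda$, this set has $f$-measure at most $n^{-\epsilon/4}$. There are at most $s_0K^K$ choices of $s$ and $\mathcal P$. So large components contain at most $2\mu n^{-\epsilon/4+o(1)}$ irregular vertices in expectation.

**Lemma 8.** *There is an $r$, depending only on $\epsilon$, such that every vertex of a large component is within distance $r$ of an irregular vertex or of a cluster, on either side, of weight at most $-3\lambda$.*

*Proof.* Label each vertex by $b=\theta\lfloor\min\{a,2\lambda\}/\theta\rfloor$. There are at most $24/\epsilon+2$ possible labels.

Start with a connected set $W$ of $k$ vertices containing the given one, and let $z$ be its least label. Consider the components of the subgraph induced by $\{b>z\}$ that meet $W$ or are adjacent to it. If one of them has at least $k$ vertices, replace $W$ by a connected $k$-subset of it that meets or is adjacent to $W$. This raises $z$, so it happens a bounded number of times.

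When all these components have fewer than $k$ vertices, add them to $W$. There are at most $Kk$ of them. The resulting set is connected, lies at bounded distance from the starting vertex, and satisfies
$$k\le|W|\le Kk^2,\qquad b\ge z\text{ on }W,\qquad b\le z\text{ on neighbors outside }W.\tag{11}$$
We may assume that $W$ and all its neighbors are regular.

Let $U$ and $V$ be the vertices of $W$ that belong to $\Pi$ and to $\Pi'$. Let $S=N(V)$ be the neighborhood of $V$, so that $U\subseteq S$ and $|S|\le s_0$. Begin with the objects of $S$ as separate clusters, and process $V$ in order of nonincreasing label. Each $v$ merges the $n_v+1$ current clusters that it touches, where $n_v\ge0$. Regularity makes each merge admissible. Since $W$ is connected, the result is one cluster, and $\sum_vn_v=|S|-1$.

Let $V'\subseteq V$ be nonempty with $V'\cup N(V')$ connected. All degrees equal $K$, so $|N(V')|\ge|V'|$. Equality would make $V'\cup N(V')$ a whole component with at most $s_0$ objects. Hence $|N(V')|\ge|V'|+1$.

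Apply this to the connected pieces of an initial segment of $V$. The sum of $n_v$ over the segment is then at least its length. The numbers $b_v-z+\theta$ are positive and nonincreasing, so summation by parts gives
$$\sum_{v\in V}n_v(b_v-z+\theta)\ge\sum_{v\in V}(b_v-z+\theta).$$
Using $b\le a\le b+\theta$ and (11), we obtain
$$\begin{aligned}
w(S)&\le\sum_{u\in S}(b_u+\theta)-\sum_{v\in V}n_v(b_v+2\theta)\\
&=z+\theta+\sum_{u\in S}(b_u-z)-\sum_{v\in V}n_v(b_v-z+\theta)\\
&\le z+\theta+\sum_{u\in U}(b_u-z)-\sum_{v\in V}(b_v-z)-\theta|V| .
\end{aligned}$$
Exchanging the two alignments gives a cluster $S'=N(U)$ with the symmetric bound. When the two bounds are added, the sums cancel:
$$w(S)+w(S')\le2(z+\theta)-\theta|W|\le6\lambda-12\lambda .$$
So one of the two weights is at most $-3\lambda$. ∎

*Conclusion.* By (10), clusters of weight at most $-3\lambda$ contain at most $4s_0n^{-3}$ vertices in expectation, counting both sides. A ball of radius $r$ has at most $K^{r+1}=n^{o(1)}$ vertices. Lemma 8 therefore gives
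$$\mu\le n^{o(1)}\big(\mu n^{-\epsilon/4}+n^{-3}\big),$$
which contradicts $\mu\ge1/n$ for large $n$. Hence a large component occurs with probability less than $1/n$. Together with the bound on small components, this shows that $\Pi'=\Pi$ with probability tending to one. ∎
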